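# THE COST OF ORDER CONVEX MAJORANTS FOR NONDIFFERENTIABLE OPERATORS ON BANACH SPACES WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-local theorems for equations with a nondifferentiable term bound the increments of that term by those of a majorant. For real norms, a lemma of Zabrejko and Nguen shows that the majorant can be taken convex at no cost. We ask what remains of this lemma when the norm takes values in an ordered space $V$. Already for $V=\mathbb R^2$ there is an operator that has a majorant but no order convex majorant on the same order interval. For finite-dimensional $V$, an order convex majorant exists once an interval with nonempty interior is shrunk by a factor $\theta<1$. The price is a factor $\theta/(1-\theta)$, which is the best one independent of the dimension. Consequently, if the initial residual is multiplied by $\eta>0$ and the nondifferentiable term by $\lambda>0$, the convergence test survives the restriction to order convex majorants, in all finite dimensions, exactly when $\eta+\lambda\le1$. For Lipschitz operators on $\mathbb R^n$ with the componentwise norm, the worst loss on a fixed interval lies between $\sqrt{(n+1)/2}$ and $n$.

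**A.M.S. Subject Classification Codes.** 65J15, 47J25, 47H07, 26B25.

**Key Words and Phrases.** Convergence structure, nondifferentiable operator, majorant, order convexity, Zabrejko–Nguen lemma.

## I. INTRODUCTION

We consider the equation

$$F(x)+Q(x)=0 \tag{1}$$

in a Banach space $X$, where $F$ is continuously differentiable and $Q$ is continuous. Moving a constant into $F$, we assume $Q(0)=0$. A solution is sought by the Newton-like method

$$x_{k+1}=x_k+F'(x_k)^*[-F(x_k)-Q(x_k)],\qquad x_0=0, \tag{2}$$

in which the star denotes inversion by a Neumann series.

For a real norm, $Q$ is controlled by a function $M$ with $M(0)=0$ and

$$\|Q(x+y)-Q(x)\|\le M(p+q)-M(p)\qquad(\|x\|\le p,\ \|y\|\le q).$$

By the lemma of Zabrejko and Nguen [10], the least such function is $\int_0^p g(t)\,dt$, where $g(t)$ is the Lipschitz constant of $Q$ on the ball of radius $t$. This function is convex.

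Argyros [1] studied (1) in Meyer's spaces with a convergence structure [8], where norms and majorants are vector-valued. His condition $(C_{10})$ asks that the increments of $M$ increase, and his Example 1 notes that for real norms this costs nothing. We ask what it costs for vector-valued norms. The question concerns nonlinear majorants only. For linear ones the condition is automatic, and the corresponding fixed point theorem in $\mathbb R^n$-valued metrics reduces to the scalar one (see [5]). We know of no earlier treatment of the question.

Section III gives the exact dimension-free cost when $V$ is finite-dimensional and the interval may be changed. Section IV keeps the interval fixed, and Section V gives examples.

The lower bounds in Section III borrow from index coding. The pentagon inequality (5) is known [3], [4]. Blasiak, Kleinberg and Lubetzky [2] iterated it by lexicographic products, which in our setting gives a loss of about $n^{0.139}$ on a fixed interval. Their products give nothing once the interval is shrunk. We combine them with threshold amplification in the manner of Moore and Shannon [9]. A different construction gives the bound of order $\sqrt n$.

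## II. PRELIMINARIES

The first two definitions come from [1], [8].

**Definition 1.** A *convergence structure* $(X,V,E)$ consists of a real Banach space $X$, a real Banach space $V$ ordered by a closed cone $C$ on which its norm is monotone, and a closed convex cone $E$ with $\{0\}\times C\subseteq E\subseteq X\times C$. Whenever $\{q:(x,q)\in E\}$ is nonempty, its infimum $|x|$ must exist and satisfy $\|x\|\le\||x|\|$. We put $U(a)=\{x:(x,a)\in E\}$.

Thus $(x,p)\in E$ implies $\|x\|\le\|p\|$ and $(x,p')\in E$ for all $p'\ge p$.

**Definition 2.** For a bounded linear operator $H$ on $X$, $B(H)$ is the set of positive bounded linear operators $T$ on $V$ such that $(x,q)\in E$ implies $(Hx,Tq)\in E$. We write $H^*[y]=\sum_{i\ge0}(I-H)^iy$ when the series converges.

**Definition 3.** A continuous map $M:[0,a]\to V$ with $M(0)=0$ is a *majorant* of $Q$ on $[0,a]$ if $Q$ is defined on $U(a)$ and

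$$\big(Q(x)-Q(x+y),\,M(p+q)-M(p)\big)\in E \tag{3}$$

whenever $(x,p),(y,q)\in E$ and $p+q\le a$. A map $M$ is *order convex* if

$$M(p+q)-M(p)\le M(p'+q)-M(p')\qquad(0\le p\le p',\ q\ge0,\ p'+q\le a). \tag{4}$$

Taking $x=y=0$ in (3) shows that majorants are nondecreasing. For smooth maps, (4) is the order convexity of [1]. Real functions satisfying (4) are also called ultramodular [7]. As printed, the second half of $(C_{10})$ in [1] would force $M$ to be constant. We read it as (4), which is how it is used in estimate (14) and described in Example 1 there.

The *componentwise structure* has $X=V=\mathbb R^n$, $|x|=(|x_1|,\dots,|x_n|)$ and $E=\{(x,q):|x|\le q\}$. In it, (3) splits into one condition for each component $\phi$ of $Q$:

$$|\phi(x+y)-\phi(x)|\le M(p+q)-M(p)\qquad(|x|\le p,\ |y|\le q).$$

We therefore also speak of real majorants of real functions. We write $e_j$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\sigma_\delta(t)=\operatorname{dist}(t,2\delta\mathbb Z)$.

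**Definition 4.** A *field* on $[0,a]\subset\mathbb R^n$ is a nondecreasing map $g:[0,a]\to\mathbb R^n_+$. A *potential* of $g$ is a real function $H$ with

$$H(p+he_j)-H(p)\ge h\,g_j(p)\qquad(p\ge0,\ h\ge0,\ p+he_j\le a).$$

A *staircase* is a finite path of steps $p\to p+he_j$, and its *value* is the sum of the numbers $h\,g_j(p)$. We write $\ell(g)$ for the supremum of the values of staircases from $0$ to $a$.

The first lemma is the part of the Zabrejko–Nguen lemma that extends to $\mathbb R^n$.

**Lemma 1.** *Let $\phi$ be Lipschitz on $U(a)\subset\mathbb R^n$, and let $g_j(p)$ be its least Lipschitz constant in the $j$-th variable on $U(p)$. A continuous $M$ with $M(0)=0$ is a majorant of $\phi$ if and only if it is a potential of $g$.*

*Proof.* Let $M$ be a majorant. If $g_j(p)=0$, the required inequality is monotonicity. Otherwise let $0<\gamma<g_j(p)$. There are $x,\,x+te_j\in U(p)$ with $t>0$ and $|\phi(x+te_j)-\phi(x)|\ge\gamma t$. By bisection, $t$ can be taken arbitrarily small. Using this pair at the base points $p+ite_j$ gives
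$$M(p+he_j)-M(p)\ge\gamma t\lfloor h/t\rfloor.$$
Hence $M$ is a potential.

Conversely, let $M$ be a potential, $|x|\le p$ and $|t|\le h$. Cutting the step into $k$ equal parts gives

$$|\phi(x+te_j)-\phi(x)|\le\frac hk\sum_{i=1}^kg_j\Big(p+\frac{ih}{k}e_j\Big)\le M(p+he_j)-M(p)+\frac hkg_j(a).$$

Let $k\to\infty$. A general increment is handled by changing one coordinate at a time. ∎

**Lemma 2.** *Let $g$ be a field on $[0,a]$ and $\varepsilon>0$. There is a Lipschitz function $\phi$ on $\mathbb R^n$, with $\phi(0)=0$, such that:*

*(i) $\phi$ has a majorant $M$ on $[0,a]$ with $M(a)\le\ell(g)+\varepsilon$;*

*(ii) for $b\le a$, every majorant of $\phi$ on $[0,b]$ is a potential of $g$ there.*

*Proof.* Let $H(p)$ be the supremum of the values of staircases from $0$ to $p$. This is a potential of $g$. It remains one on $\mathbb R^n_+$ after the extensions
$$g(p)=g(p\wedge a),\qquad H(p)=H(p\wedge a)+g(a)\cdot(p-a)^+.$$

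Let $\bar g(p)$ and $\bar H(p)$ be the averages of $g$ and $H$ over $p+[0,\tau]^n$. Then $\bar g\ge g$ is nondecreasing and Lipschitz, and $\bar H$ is a continuous potential of $\bar g$. Moreover $\bar H(a)-\bar H(0)\le\ell(g)+\tau\sum_jg_j(a)$. Put

$$\phi(x)=\sum_j\sigma_\delta(x_j)\big(\bar g_j(|x|)+\tau\big).$$

Since $0\le\sigma_\delta\le\delta$, for small $\delta$ we have

$$\phi(x+te_j)-\phi(x)=\big(\sigma_\delta(x_j+t)-\sigma_\delta(x_j)\big)\big(\bar g_j(|x|)+\tau\big)+R,\qquad|R|\le\tau|t|.$$

So $M(p)=\bar H(p)-\bar H(0)+2\tau\sum_jp_j$ is a majorant, and (i) holds for small $\tau$.

For (ii), cut the segment from $p$ to $p+he_j$ at the points whose $j$-th coordinate lies in $\delta\mathbb Z$. On a piece of length $t$, the last formula shows that $\phi$ changes by at least $t\,g_j(p)$ in absolute value. Any majorant increases by at least as much. ∎

**Definition 5.** A *table* on a finite set $J$ is a family $w$ of nondecreasing functions $w_j:2^{J\setminus\{j\}}\to\{0,1\}$, $j\in J$. A function $f$ on $2^J$ is *admissible* for $w$ if it is supermodular, that is $f(S\cup T)+f(S\cap T)\ge f(S)+f(T)$, and if $f(S\cup\{j\})-f(S)\ge w_j(S)$ for $j\notin S$. We put

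$$\alpha(w)=\max_{\prec}\frac1{\#J}\sum_jw_j(\{i:i\prec j\}),\qquad\beta(w)=\inf_f\frac{f(J)-f(\emptyset)}{\#J},$$

where $\prec$ runs over the linear orders of $J$ and $f$ over the admissible functions.

Clearly $0\le\alpha\le\beta\le1$. Both extremes can be approached at once.

**Lemma 3.** *For every $\varepsilon>0$ there is a table with $\alpha(w)\le\varepsilon$ and $\beta(w)\ge1-\varepsilon$.*

*Proof.* Label $\mathbb Z_5$ by $1,\dots,5$. Let $u$ be nondecreasing and supermodular on its subsets, with $u(\emptyset)=0$. Suppose that adding $i$ to a set containing $i-1$ and $i+1$ raises $u$ by at least $\Delta$. Then

$$u(1345)+u(45)\ge u(345)+u(145)\ge2\Delta.$$

Also $u(\mathbb Z_5)\ge u(1345)+\Delta$ and $u(\mathbb Z_5)\ge u(245)+2\Delta\ge u(45)+2\Delta$. Adding these gives

$$u(\mathbb Z_5)\ge\tfrac52\Delta. \tag{5}$$

Let $w^0\le w^1$ be tables on $K$. For $S\subseteq\mathbb Z_5\times K$ put $S_i=\{k:(i,k)\in S\}$. Define a table $w=[w^0,w^1]$ on $\mathbb Z_5\times K$ by

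$$w_{(i,k)}(S)=\begin{cases}w^1_k(S_i)&\text{if }S_{i-1}=S_{i+1}=K,\\ w^0_k(S_i)&\text{otherwise.}\end{cases}$$

We claim that

$$\alpha(w)\le\tfrac35\alpha(w^0)+\tfrac25\alpha(w^1),\qquad\beta(w)\ge\tfrac12\beta(w^0)+\tfrac12\beta(w^1). \tag{6}$$

Given a linear order, call the block $\{i\}\times K$ *late* if it is completed after both neighbouring blocks. Two neighbours cannot both be late, so at most two blocks are. A late block contributes at most $\alpha(w^1)\#K$ to the sum. Any other block uses only $w^0$ and contributes at most $\alpha(w^0)\#K$. This proves the first inequality.

For the second, let $f$ be admissible for $w$, and put

$$u(I)=\frac{f(I\times K)-f(\emptyset)}{\#K}-\beta(w^0)\,\#I\qquad(I\subseteq\mathbb Z_5).$$

This function is supermodular. For $i\notin I$, the function $T\mapsto f\big((I\times K)\cup(\{i\}\times T)\big)$ is admissible for $w^0$. It is admissible for $w^1$ if $i\pm1\in I$. So (5) applies with $\Delta=\beta(w^1)-\beta(w^0)$, and (6) follows.

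For $r\in\mathbb Z$, let $w^{0,r}$ be the table on one point that equals $1$ if $r\le0$ and $0$ otherwise. Put $w^{k+1,r}=[w^{k,r},w^{k,r-1}]$. By induction $w^{k,r}\le w^{k,r-1}$, so this is well defined. Let $Z_{k,s}$ be a binomial variable with $k$ trials and success probability $s$. Induction with (6) gives

$$\alpha(w^{k,r})\le\mathbb P(Z_{k,2/5}\ge r),\qquad\beta(w^{k,r})\ge\mathbb P(Z_{k,1/2}\ge r).$$

Take $r=\lceil0.45k\rceil$ and apply the law of large numbers. ∎

## III. CONVERGENCE ANALYSIS

Throughout this section $V$ is finite-dimensional. Let $M$ be a majorant of $Q$ on $[0,a]$, and let $F$ be $C^1$ near $U(a)$. We say that (1) *passes the test on $[0,a]$ with $M$* if some $V$-valued map $L$, of class $C^1$ near $[0,a]$, satisfies:

$(T_1)$ $L'(p+q)-L'(p)\in B(F'(x)-F'(x+y))$ whenever $(x,p),(y,q)\in E$ and $p+q\le a$;

$(T_2)$ $L'(0)\in B(I-F'(0))$ and $(-F(0),L(0))\in E$;

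$(T_3)$ $L(a)+M(a)\le a$.

These conditions make $L$ nondecreasing and order convex. Convergence does not require $M$ to be order convex. This is an instance of Kantorovich's majorant principle [6], and we include the proof for completeness.

**Proposition.** *If (1) passes the test on $[0,a]$, then (2) is well defined and converges to a solution in $U(a)$.*

*Proof.* Put $R(p)=L(p)+M(p)-p$ and $d_0=0$. Assume that $d_k\le a$, $(x_k,d_k)\in E$ and $(-F(x_k)-Q(x_k),R(d_k))\in E$. This is true for $k=0$.

Then $T=L'(d_k)$ belongs to $B(I-F'(x_k))$, and

$$T(a-d_k)+R(d_k)\le L(a)+M(d_k)-d_k\le a-d_k.$$

So the partial sums of $\sum_iT^iR(d_k)$ increase to some $q\le a-d_k$. Hence the series in (2) converges to some $y$ with $(y,q)\in E$. Put $d_{k+1}=d_k+q$. We have

$$-F(x_{k+1})-Q(x_{k+1})=\int_0^1[F'(x_k)-F'(x_k+ty)]y\,dt+Q(x_k)-Q(x_{k+1}).$$

By $(T_1)$ and (3), this vector is paired in $E$ with
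$$L(d_{k+1})-L(d_k)-Tq+M(d_{k+1})-M(d_k)=R(d_{k+1}).$$
This completes the induction.

The sequence $d_k$ converges and $\|x_m-x_k\|\le\|d_m-d_k\|$, so $x_k$ converges in $U(a)$. Since $0\le R(d_k)\le d_{k+1}-d_k$, the limit solves (1). ∎

We now determine the price of making the majorant order convex.

**Theorem 1.** *Let $0<\theta<1$.*

*(i) Let $a\in\operatorname{int}C$, and let $M$ be a majorant of $Q$ on $[0,a]$. Then $Q$ has a linear, hence order convex, majorant $N$ on $[0,\theta a]$ with*

$$N(\theta a)\le\frac{\theta}{1-\theta}\,M(a).$$

*(ii) For every $\kappa<1$ there are $n$ and a Lipschitz function $\phi$ on $\mathbb R^n$, with $\phi(0)=0$, such that $\phi$ has a majorant $M$ on $[0,\mathbf 1]$ with $M(\mathbf 1)\le1$, while every order convex majorant $N$ on $[0,\theta\mathbf 1]$ satisfies*

$$N(\theta\mathbf 1)>\kappa\,\frac{\theta}{1-\theta}.$$

*Thus the operators $Q=\phi\mathbf 1$ show that no smaller factor in (i) works in all dimensions.*

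*Proof.* (i) Extend $M$ continuously to $V$. Let $0<2\delta<1-\theta$, and let $\psi$ be a smooth probability density supported in $[0,\delta a]$. Put

$$M_\delta(p)=\int M(p+v)\psi(v)\,dv,\qquad\Phi(q)=\frac1{1-2\delta-\theta}\int_\theta^{1-2\delta}\big[M_\delta(sa+q)-M_\delta(sa)\big]ds.$$

The map $\Phi$ is smooth and $\Phi(0)=0$.

Let $x\in U(\theta a)$, and let $(y,q)\in E$ with $q\le\delta a$. Then (3) holds at every base point $sa+v$ occurring in these integrals. Since $E$ is closed and convex, $(Q(x)-Q(x+y),\Phi(q))\in E$.

Now let $(x,p),(y,q)\in E$ with $p+q\le\theta a$. Cutting $y$ into $k$ equal parts gives $(Q(x)-Q(x+y),k\Phi(q/k))\in E$ for large $k$. Letting $k\to\infty$, we see that $N_\delta=\Phi'(0)$ is a linear majorant on $[0,\theta a]$. In particular it is a positive operator. Moreover

$$N_\delta a=\frac{M_\delta((1-2\delta)a)-M_\delta(\theta a)}{1-2\delta-\theta}\le\frac{M(a)}{1-2\delta-\theta}.$$

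Since $a\in\operatorname{int}C$, the operators $N_\delta$ stay bounded as $\delta\to0$. Any limit point serves as $N$.

(ii) Take the table of Lemma 3 on $J=\{1,\dots,n\}$. Define a field on $[0,\mathbf 1]$ by

$$g_j(p)=w_j(\{i\ne j:p_i\ge\theta\}).$$

Given a staircase from $0$ to $\mathbf 1$, order the coordinates by the step at which they reach $\theta$. While $p_j<\theta$ we have $g_j(p)\le w_j(\{i:i\prec j\})$. On the remaining length $1-\theta$ we have $g_j\le1$. Hence $\ell(g)\le n(\theta\varepsilon+1-\theta)$. Lemma 2 gives a function $\phi$ with a majorant $M$ such that $M(\mathbf 1)\le n(1-\theta+2\varepsilon)$.

Let $N$ be an order convex majorant of $\phi$ on $[0,\theta\mathbf 1]$. Put $f(S)=\theta^{-1}N\big(\theta\sum_{j\in S}e_j\big)$. By (4), $f$ is supermodular, and by Lemma 2(ii) it is admissible for $w$. Therefore $N(\theta\mathbf 1)\ge n\theta(1-\varepsilon)$. Divide $\phi$ by $n(1-\theta+2\varepsilon)$ and take $\varepsilon$ small. ∎

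In applying the test one is free to choose the interval, and need not shrink it by the same factor in every direction. The next theorem allows for this freedom. For $0<\eta,\lambda\le1$ consider

$$F(x)-(1-\eta)F(0)+\lambda Q(x)=0. \tag{7}$$

This is (1) with the initial residual multiplied by $\eta$ and the nondifferentiable term multiplied by $\lambda$.

**Theorem 2.** *(i) Let $\eta+\lambda\le1$. If (1) passes the test on $[0,a]$, where $a\in\operatorname{int}C$, then (7) passes the test on $[0,\eta a]$ with a linear majorant.*

*(ii) Let $\eta+\lambda>1$. In some componentwise structure there is an equation (1), with $F$ affine and $Q$ Lipschitz on the whole space, that passes the test, while (7) does not pass it on any interval with any order convex majorant.*

*Proof.* (i) The map $L_\eta=L-(1-\eta)L(0)$ satisfies $(T_1)$ and $(T_2)$ for (7). Since $L'(ta)a$ is nondecreasing in $t$, we have $L_\eta(\eta a)\le\eta L(a)$. Take $N$ from Theorem 1(i) with $\theta=\eta$. Then $\lambda N$ is a majorant of $\lambda Q$, and

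$$L_\eta(\eta a)+\lambda N(\eta a)\le\eta L(a)+\frac{\lambda\eta}{1-\eta}M(a)\le\eta\big(L(a)+M(a)\big)\le\eta a.$$

(ii) Choose $\theta_0\in(1-\lambda,\eta)$ and then $\kappa<1$ with $\kappa\lambda>1-\theta_0$. As long as $\theta_i<1$, put

$$\theta_{i+1}=\frac{\kappa\lambda\,\theta_i}{1-\theta_i}.$$

The ratios $\theta_{i+1}/\theta_i$ are at least $\kappa\lambda/(1-\theta_0)>1$. So there is a first index $s$ with $\theta_s\ge1$. For $i<s$, let $\phi_i$ on $\mathbb R^{n_i}$ be given by Theorem 1(ii) for $\theta_i$ and $\kappa$.

The unknown consists of blocks $x^{(i)}\in\mathbb R^{n_i}$ for $0\le i\le s$, with $n_s=1$. Let $c$ equal $\mathbf 1$ in block $0$ and vanish elsewhere. Put $F(x)=x-c$ and

$$Q^{(0)}=0,\qquad Q^{(i)}(x)=\phi_{i-1}(x^{(i-1)})\,\mathbf 1\quad(0<i<s),$$

$$Q^{(s)}(x)=\phi_{s-1}(x^{(s-1)})+\lambda^{-1}\big(|x^{(s)}|-1\big)^+.$$

The last term vanishes on $U(\mathbf 1)$. So (1) passes the test on $[0,\mathbf 1]$, with $L\equiv c$ and the majorants of the $\phi_i$.

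Suppose that (7) passes the test on $[0,b]$ with an order convex majorant $N$ of $\lambda Q$. Then

$$\eta c+N(b)\le b, \tag{8}$$

and so $b^{(0)}\ge\theta_0\mathbf 1$.

Assume $b^{(i)}\ge\theta_i\mathbf 1$ for some $i<s$. Let $p_i$ equal $\theta_i\mathbf 1$ in block $i$ and vanish elsewhere. On $[0,p_i]$, every component of $\lambda^{-1}N^{(i+1)}$ is an order convex majorant of $\phi_i$. Hence, in every component,

$$b^{(i+1)}\ge N^{(i+1)}(b)\ge N^{(i+1)}(p_i)>\theta_{i+1}.$$

By induction, $b^{(s)}\ge N^{(s)}(p_{s-1})>1$.

Let $e$ be the last unit vector. Apply (3) with $x=e$, $p=p_{s-1}+e$ and $y=q=(b^{(s)}-1)e$. This gives

$$N^{(s)}(b)\ge N^{(s)}(p_{s-1}+e)+b^{(s)}-1>b^{(s)},$$

which contradicts (8). ∎

**Remark 1.**

(a) For $\eta=\lambda$ the exact threshold is $1/2$. For $\lambda=1$, no reduction of the initial residual by a fixed factor makes up for the restriction to order convex majorants. The dimension in (ii) depends on $\eta$ and $\lambda$.

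(b) In (ii), another splitting of (7) into a differentiable and a nondifferentiable part does not help. Suppose such a splitting passed the test with $L$ and an order convex $N$. Integrating the bound $L'$ shows that $L-L(0)+N$ would be an order convex majorant of $\lambda Q$ satisfying (8).

(c) In [1], condition (3) is imposed only for $p=|x|$ and $q=|y|$. In the structures used for our counterexamples every $p\ge0$ is of the form $|x|$. That weaker condition then makes $M$ nondecreasing, and together with (4) it implies (3). So the counterexamples also apply to that form of the condition.

## IV. THE CASE OF A FIXED INTERVAL

We now take $\theta=1$. Here the Zabrejko–Nguen lemma fails completely, even for a pair of seminorms.

**Theorem 3.** *There are a convergence structure with $V=\mathbb R^2$ and $X$ isometric to $\ell^1$, and a continuous $Q:X\to X$, such that on $[0,(1,1)]$ the operator $Q$ has a majorant but no order convex majorant.*

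*Proof.* Give $V$ the componentwise order and the $\ell^1$ norm, and put $a=(1,1)$. For $m\ge1$ let $I_m=\{2^m,\dots,2^{m+1}-1\}$. For $k\in I_m$, let $k'=3\cdot2^m-1-k$ be its mirror image in $I_m$. Put

$$v_0=(1,0),\qquad v_1=(0,1),\qquad v_k=(2^{-k},2^{-k'})\quad(k\ge2).$$

Let $X$ consist of the sequences $(x_k)_{k\ge0}$ for which $|x|=\sum_k|x_k|v_k$ is finite. With $\|x\|=\||x|\|$ and $E=\{(x,q):|x|\le q\}$, this is a convergence structure.

For $k\ge2$ choose a Lipschitz function $\gamma_k:V\to[0,1]$ that equals $1$ when $p\ge a-2v_k$ and vanishes unless $p\ge a-3v_k$. Choose reciprocals of positive integers $\delta_k$ with $\sum_k\delta_k(1+\operatorname{Lip}\gamma_k)\le1$. Define

$$\phi(x)=\sum_{m\ge1}2^{-m}\sum_{k\in I_m}\sigma_{\delta_k}(x_k)\,\gamma_k(|x|),\qquad Q(x)=\phi(x)e_0.$$

The series converges uniformly. It suffices to prove both assertions for $\phi$.

*A majorant exists.* The functions

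$$\psi_m(t)=\sum_{k\in I_m}\min\{2^kt_1,\,2^{k'}t_2\}$$

are nondecreasing and superadditive on $\mathbb R^2_+$. For $l\in I_m$ we have $\psi_m(v_l)=\sum_{k\in I_m}2^{-|k-l|}\le3$.

Let $|x|\le p$, $|y|\le q$ and $p+q\le a$. Then

$$|\phi(x+y)-\phi(x)|\le\|q\|+\sum_m2^{-m}\sum_{k\in I_m}|y_k|\,\gamma_k(|x|).$$

Since $|y_k|v_k\le q$, the inner sum is at most
$$\psi_m(q)\le\psi_m(a-p)-\psi_m(a-p-q).$$
The inner sum vanishes unless $a-p\le3v_l$ for some $l\in I_m$, and in that case $\psi_m(a-p)\le9$. Therefore

$$M(p)=\|p\|+\sum_m2^{-m}\big[\min\{9,\psi_m(a)\}-\min\{9,\psi_m(a-p)\}\big]$$

is a continuous majorant.

*No order convex majorant exists.* Suppose that $N$ is one, and let $k\in I_m$. Take $x$ supported on the indices $0$ and $1$ with $|x|=a-2v_k$, and take $y=\delta_ke_k$. Then $\phi(x+y)-\phi(x)=2^{-m}\delta_k$. Using this pair at the base points $a-2v_k+i\delta_kv_k$, for $0\le i<1/\delta_k$, gives

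$$2^{-m}\le N(a-v_k)-N(a-2v_k).$$

Split this increment into a horizontal and a vertical step. By (4), each step only grows when it is moved to the top or the right edge of the square. Hence

$$2^{-m}\le\big[N(1-2^{-k},1)-N(1-2^{1-k},1)\big]+\big[N(1,1-2^{-k'})-N(1,1-2^{1-k'})\big].$$

Sum over $k\in I_1\cup\dots\cup I_r$. Both sums on the right telescope, so $r\le2N(a)$ for every $r$. This is impossible. ∎

In the componentwise structure the loss is finite. Let $\rho_n$ be the infimum of the constants $\rho$ with the following property: whenever a Lipschitz function on a box $U(a)\subset\mathbb R^n$ has a majorant $M$, it has an order convex majorant $N$ on $[0,a]$ with $N(a)\le\rho M(a)$.

**Theorem 4.** *We have $\rho_2\ge5/4$, and $\sqrt{(n+1)/2}\le\rho_n\le n$ for all $n$.*

*Proof.* Let $g$ be the field of Lemma 1, and put

$$N(q)=\sum_j\int_0^{q_j}g_j\big(a+(t-a_j)e_j\big)\,dt.$$

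This is a sum of convex functions of one variable each, so it is order convex. It is a potential of $g$, and hence a majorant. Since $M$ is also a potential, lower Riemann sums show that each summand is at most $M(a)$. Thus $\rho_n\le n$.

For a field $g$, let $\nu(g)$ be the infimum of $N(a)-N(0)$ over its continuous order convex potentials. Let $r_n$ be the supremum of $\nu(g)/\ell(g)$ over fields in dimension $n$ with $\ell(g)>0$. Then $r_n\ge1$, and $\rho_n\ge r_n$ by Lemma 2. It remains to prove

$$r_{n+1}\ge r_n+\frac1{4r_n}, \tag{9}$$

since this gives $r_2\ge5/4$ and $r_{n+1}^2\ge r_n^2+1/2$.

After rescaling, let $g$ be a field on $[0,1]^n$ with $\ell(g)=1$ and $\nu(g)=r\ge1$. Put $s=1/(2r)$, and let $\chi$ denote the indicator of a condition. On $[0,1+\tau]^n\times[0,1]$ define a field $G$ by

$$G_j(p,t)=(1-s)\,g_j(p\wedge\mathbf 1)\,\chi(t\ge1-s)+\frac s\tau\,g_j\Big(\frac{p-\mathbf 1}\tau\Big)\chi(p\ge\mathbf 1,\ t=1)\quad(j\le n),$$

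$$G_{n+1}(p,t)=\chi\big(p=(1+\tau)\mathbf 1\big).$$

On a staircase, let $t_0$ be the value of $t$ when $p$ reaches $(1+\tau)\mathbf 1$. The contributions to its value are as follows:

- the last coordinate gives $1-t_0$;
- the first terms of the $G_j$ give at most $1-s+O(\tau)$, and only if $t_0\ge1-s$;
- the second terms give at most $s$, and only if $t_0=1$.

In every case the total is at most $1+O(\tau)$. So $\ell(G)\le1+O(\tau)$.

Let $N$ be a continuous order convex potential of $G$, with $N(0)=0$ and value $T$ at the top corner. Both $(1-s)^{-1}N(p,1-s)$ and $s^{-1}N(\mathbf 1+\tau p,1)$ are order convex potentials of $g$. Using also $G_{n+1}$ and monotonicity, we obtain

$$N(\mathbf 1,1-s)\ge(1-s)r,\qquad N(\mathbf 1,1)\le T-sr,\qquad N(\mathbf 1,0)\le T-1.$$

By (4) and continuity, $N(\mathbf 1,\cdot)$ is convex. Hence

$$(1-s)r\le(1-s)(T-sr)+s(T-1),$$

that is, $T\ge r(1-s^2)+s=r+1/(4r)$. Letting $\tau\to0$ proves (9). ∎

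**Remark 2.** We have not determined the exact growth of $\rho_n$, nor the value of $\rho_2$.

## V. APPLICATIONS

We close by comparing the real-norm case with a small explicit system.

**Example 1.** Let $V=\mathbb R$ and $|x|=\|x\|$. By [10], every majorant $M$ dominates a convex majorant $N$, and so $N(\theta a)\le\theta M(a)$. The factor $\theta/(1-\theta)$ of Theorem 1 is thus replaced by $\theta$. The triangle $\eta+\lambda\le1$ of Theorem 2 is replaced by the whole square $0<\eta,\lambda\le1$, if we allow convex majorants on $[0,a]$.

**Example 2.** On $[-1,1]^5$, with indices modulo $5$ and $\delta=1/100$, consider

$$x_i-0.79+0.1\,\phi(x)=0\quad(1\le i\le5),\qquad\phi(x)=\sum_j\sigma_\delta(x_j)\,x_{j-1}x_{j+1}.$$

This system is easy to solve. Its purpose is to separate the two kinds of majorant. Put

$$H(p)=\sum_jp_{j-1}p_jp_{j+1}-\sum_j\prod_{i\ne j}p_i+2\prod_ip_i.$$

At the vertices of the unit cube, $H$ equals $2$ at $\mathbf 1$, equals $1$ at the other vertices with three cyclically consecutive ones, and equals $0$ elsewhere. So $\partial_jH\ge p_{j-1}p_{j+1}$ at the vertices. Both sides are affine in each variable, so this holds on the whole cube.

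It follows that $M=H+2\delta\sum_jp_j$ is a majorant of $\phi$, with $M(\mathbf 1)=2.1$. Since $0.79+0.21=1$, the system passes the test on $[0,\mathbf 1]$.

Suppose that it passed on some $[0,b]$, $b\le\mathbf 1$, with an order convex majorant. Let $t>0$ be a multiple of $2\delta$ with $t\mathbf 1\le b$. On an edge of $[0,t]^5$ in direction $j$ with $x_{j-1}=x_{j+1}=t$, the variation of $\phi$ is $t^3$. By (5), every order convex majorant of $\phi$ is at least $\frac52t^3$ at $t\mathbf 1$. Hence

$$b\ge(0.79+0.25\,t^3)\,\mathbf 1.$$

We may take $t=0.78$, then $t=0.90$, and then $t=0.96$. The last choice gives $b_i>1$, a contradiction.

## CONCLUSION

Convexity of the majorant of a nondifferentiable term is free for real norms, but it is a restriction in a convergence structure. On a fixed interval an order convex majorant may fail to exist, even for $V=\mathbb R^2$. For finite-dimensional $V$ and $a\in\operatorname{int}C$, one exists on $[0,\theta a]$, with the sharp dimension-free factor $\theta/(1-\theta)$. The convergence test is then preserved in all dimensions exactly when $\eta+\lambda\le1$. Linear majorants attain both bounds, so in the worst case order convex majorants certify no more than linear ones do.
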